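# Asymptotic Equivalence of Rare and Faint Gaussian Covariances and Normal Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Procedures for rare and faint covariances are modelled on those for sparse normal means, although sample covariances are dependent. We study when the two experiments are the same in Le Cam's sense. The data are $n=p^{\xi}$ Gaussian vectors whose covariance is the identity apart from at most about $p^{2(1-\beta)}$ off-diagonal entries, where $1/2<\beta<1$. These entries are $O(\sqrt{\log (p)/n})$ and have magnitude at least $\sqrt{4r\log (p)/n}$. We find an explicit boundary for $\xi$. Above it, a multi-level rotation of the data, which does not use $\beta$ or $r$, gives asymptotic equivalence with $p(p-1)/2$ independent normal observations. For suitable $\beta$ and $r$, the sample size can be an arbitrarily small power of $p$. Below the boundary, no randomization that processes the variables one at a time gives equivalence, and no randomization at all does if $r=0$ or $r\ge\min\{2\beta-1,4(1-\beta)\}$. The results extend to two samples from this model.

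## 1. Introduction

A difference between two covariance matrices can reveal changes, such as altered co-expression of genes, that the means do not show. When the dimension $p$ exceeds the sample size $n$, it can be tested by a sum of squares (Li and Chen, 2012), which suits many small differences, or by a maximum (Cai, Liu and Xia, 2013), which suits a few large ones.

Signals that are both rare and faint are best understood for independent normal means (Ingster, 1997; Donoho and Jin, 2004). Chen, Guo and Qiu (2019) carried multi-level thresholding over to two-sample covariances. Their detection boundary agrees with the one for means over most of the sparse range, and elsewhere depends on how fast $p$ grows. Chen, Qiu and Zhang (2023) showed that the boundary for means is a minimax lower bound in the one-sample problem, and is attained over a range of sparsity levels. Each such result has needed its own treatment of the dependence among sample covariances. This raises the question of whether the two problems agree because they are the same statistical experiment.

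The appropriate notion is asymptotic equivalence (Le Cam, 1986), under which all decision problems with bounded loss have asymptotically the same risks. It is known for nonparametric regression, density estimation and spectral density estimation (Brown and Low, 1996; Nussbaum, 1996; Golubev, Nussbaum and Zhou, 2010). A normalized Wishart matrix is close to a Gaussian matrix in total variation only if $n\gg p^3$ (Jiang and Li, 2015; Bubeck et al., 2016). For a sparse rank-one spike, Brennan and Bresler (2019) and Bresler and Harbuzova (2025) constructed reductions between the two matrix models; those of the latter paper start from covariance data with $n$ at least of order $p$. When $p\gg n$, the data contain far fewer numbers than there are covariances, and equivalence with independent observations may seem impossible.

We show that it is possible, and determine the sample size required. We consider Gaussian data whose covariance is a rare and faint perturbation of the identity, with sparsity $\beta\in(1/2,1)$, minimal signal strength $r$, and $n=p^{\xi}$. For unrestricted signal locations the boundary is
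$$
\xi^*=\max\{4(1-\beta),\,\xi_0(\beta,r)\},\qquad
\xi_0(\beta,r)=\begin{cases}3-2\beta-r,& r\le 4(1-\beta),\\ 1-2(\sqrt r-\sqrt{1-\beta})^2,& r>4(1-\beta).\end{cases}\tag{1.1}
$$
Equivalence holds for $\xi>\xi^*$. For $\xi<\xi^*$ it fails for all randomizations that process the variables sequentially. It fails for all randomizations if $r=0$ or $r\ge\min\{2\beta-1,4(1-\beta)\}$, which includes the whole region $r>\beta$ where most signals can be identified. For example, at $\beta=0.9$ the Le Cam distance passes from one to zero at $n=p^{0.4}$ if $r=1$, and at $n=p^{1.2}$ if $r=0$.

The equivalence comes from a flow that preserves Gaussian measure. It exchanges sample covariances with auxiliary normal variables level by level, beginning with the largest. The closest precedent is the coupling of random geometric and Erdős–Rényi graphs by Bangachev and Bresler (2024). They alter each vector only in the few directions where an exceedance occurs, exploit cancellation among the alterations, and identify a matching entropy barrier. We use these ideas. Their coupling concerns two null distributions and allows a small fraction of wrong edges, whereas equivalence requires control in total variation under every alternative.

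Section 2 defines the experiments, Section 3 constructs the rotation, and Section 4 gives the boundary. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. Preliminary

Let $q=p(p-1)/2$, and let $\theta$ be a symmetric $p\times p$ matrix with zero diagonal. We compare two experiments.

- In $\mathcal E$ we observe an $n\times p$ matrix $X$ with independent $N(0,\Sigma_\theta)$ rows, where $\Sigma_\theta=I+\theta/\sqrt n$. Its law is $P_\theta$.
- In $\mathcal G$ we observe independent $Y_{ij}\sim N(\theta_{ij},1)$ for $i<j$. Their law is $Q_\theta$.

The signal graph of $\theta$ has an edge wherever $\theta_{ij}\neq0$. The parameter set $\Theta=\Theta(m,h,a,M)$ consists of those $\theta$ for which $\Sigma_\theta$ is positive definite, the signal graph has at most $m$ edges and spectral radius at most $\sqrt h$, and $a\le|\theta_{ij}|\le M$ on every edge. The number $h$ limits hubs: a star with $h$ leaves has spectral radius $\sqrt h$, and every degree is at most $h$. The choice $h=2m$ places no restriction on the signal locations.

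With total variation taking values in $[0,1]$, the deficiency and the Le Cam distance are
$$
\delta(\mathcal G,\mathcal E)=\inf_K\sup_{\theta\in\Theta}\mathrm{TV}(KQ_\theta,P_\theta),\qquad \Delta=\max\{\delta(\mathcal G,\mathcal E),\delta(\mathcal E,\mathcal G)\},
$$
where $K$ ranges over Markov kernels and $\delta(\mathcal E,\mathcal G)$ is defined symmetrically. For any loss with values in $[0,1]$, the minimax risks of the two experiments differ by at most $\Delta$, as do the Bayes risks.

Let $x_j$ be the $j$th column of $X$ and let $y_j=(Y_{ij})_{i<j}$. These are the data added by the $j$th variable. A kernel is *sequential* if its $j$th output block is a function of the first $j$ input blocks and of independent randomization. Thus adding variables does not change what has already been produced. Restricting to such kernels defines $\delta_{\rm seq}$ and $\Delta_{\rm seq}\ge\Delta$.

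The asymptotic results use the rare and faint calibration.

**Assumption 1.** The constants $\xi>0$, $\beta\in(1/2,1)$, $0\le r<\bar r$ and $\eta\in[0,2(1-\beta)]$ are fixed. As $p\to\infty$,
$$
n=p^{\xi+o(1)},\quad m=\lfloor q^{1-\beta}\rfloor,\quad h=p^{\eta+o(1)},\quad a=\sqrt{4r\log p},\quad M=\sqrt{4\bar r\log p},
$$
and $\log p\le h\le 2m$.

Unrestricted locations correspond to $\eta=2(1-\beta)$, while $\eta=0$ covers graphs of bounded degree. We write $L=\log(np)$, and $L_p$ for a factor bounded by $CL^C$ that may change from line to line.

## 3. Multi-level rotation

Fix a smooth nondecreasing function $\varphi$ that equals $0$ on $(-\infty,0]$ and $\pi/2$ on $[1,\infty)$. For complex $\zeta$ put
$$
\langle\zeta\rangle=(1+|\zeta|^2)^{1/2},\qquad \omega_t(\zeta)=\varphi'(\langle\zeta\rangle-t),\qquad t_0=\{2\log(p/n)\}_+^{1/2}.
$$
Let $U=(u_1,\dots,u_d)$ consist of unit vectors in $\mathbb R^n$. For $(x,y)\in\mathbb R^n\times\mathbb R^d$, write $z_i=u_i^Tx$ and $\zeta_i=z_i+\mathrm i y_i$, where $y_i$ is here a coordinate of $y$. Define $\Psi_U(x,y)$ by solving
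$$
\frac{dx}{dt}=\sum_{i=1}^d\omega_t(\zeta_i)\,y_iu_i,\qquad \frac{dy_i}{dt}=-\omega_t(\zeta_i)\,z_i\tag{3.1}
$$
from $t=L$ down to $t=t_0$.

The $i$th part of this vector field rotates the plane $(z_i,y_i)$ at a speed that depends only on the radius. It is divergence free and conserves $|x|^2+|y|^2$. Hence $\Psi_U$ is a bijection that preserves the standard Gaussian measure, whatever the angles between the $u_i$.

If the $u_i$ were orthonormal, the solution at level $t$ would apply to each $\zeta_i$ the map
$$
O_t(\zeta)=\zeta\exp\big[\mathrm i\{\varphi(\langle\zeta\rangle-t)-\varphi(\langle\zeta\rangle-L)\}\big].\tag{3.2}
$$
For $t+1\le\langle\zeta\rangle\le L$ this is a quarter turn, which moves $z_i$ into $y_i$. In general the rotations disturb one another. The order of the levels limits this effect, because most signals have been removed before the numerous low-level rotations begin.

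Now put $u_i=x_i/|x_i|$ and define $\Psi(X,Y)=(X',Y')$ by
$$
(x_j',y_j')=\Psi_{(u_1,\dots,u_{j-1})}(x_j,y_j),\qquad j=1,\dots,p.
$$
The map $\Psi$ depends only on $n$ and $p$. It is invertible off a null set, and both it and its inverse are sequential. Let
$$
\Lambda=\sup_{t\ge t_0}\exp\{-(t-2)_+^2/2-(a-t-1)_+^2/2\},\qquad \varpi=e^{-(a-t_0-1)_+^2/2}\,\mathbb I(t_0>0).
$$

**Theorem 1.** *The map $\Psi$ preserves $P_0\otimes Q_0$. If $1\le h\le2m\le p$ and $M\le L/4$, then, for an absolute constant $C$,*
$$
\Delta_{\rm seq}^2\le\sup_{\theta\in\Theta}\mathrm{TV}^2\{\Psi(P_\theta\otimes Q_0),\,P_0\otimes Q_\theta\}\le CL^C\,\frac{m(h+p\Lambda)}{n}+Cm\varpi .\tag{3.3}
$$

To pass from $\mathcal E$ to $\mathcal G$, draw $Y\sim Q_0$, apply $\Psi$, and keep $Y'$. When $\Sigma=I$, the $q$ resulting scores are exactly independent standard normal. To pass from $\mathcal G$ to $\mathcal E$, draw $X'\sim P_0$, apply $\Psi^{-1}$, and keep $X$.

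In (3.3), the term $mh/n$ accounts for interaction between signals, and $mp\Lambda/n$ for their disturbance by null entries. The last term accounts for signals that fall below the lowest level.

The theorem also permits faster than polynomial growth of $p$. Suppose that $\log n=o(\log p)$ and $a^2=4r\log p$ with $r>1/2$. Then $\varpi$ is a negative power of $p$, up to a factor $p^{o(1)}$, and so is $p\Lambda$. Equivalence therefore holds under the conditions of Theorem 1 whenever $mhL^C=o(n)$.

## 4. Equivalence boundary

With $\xi_0$ as in (1.1), define
$$
\xi^*(\beta,r,\eta)=\max\{2(1-\beta)+\eta,\ \xi_0(\beta,r)\}.
$$

**Theorem 2.** *Under Assumption 1, the following hold.*

*(i) If $\xi>\xi^*$, then $\Delta_{\rm seq}\to0$, and hence $\Delta\to0$.*

*(ii) If $\xi<\xi^*$, then $\Delta_{\rm seq}\to1$.*

*(iii) If $\xi<\xi^*$, and either $r=0$ or $r\ge\min\{1-\eta,4(1-\beta)\}$, then $\Delta\to1$.*

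The boundary is below one when $r>2(1-\beta)$ and $\eta<2\beta-1$. For signal graphs of bounded degree, equivalence with $p\gg n$ is therefore possible at every sparsity level $\beta>1/2$.

Parts (ii) and (iii) follow from four propositions, all under Assumption 1. The first shows that the observed angles between the neighbours of a hub carry information with no counterpart in $\mathcal G$.

**Proposition 1.** *If $\xi<2(1-\beta)+\eta$, then $\delta(\mathcal G,\mathcal E)\to1$.*

The second shows that matrices of rank $n$ have too few exceedance patterns to cover the weakest observed signals.

**Proposition 2.** *If $r>0$ and $\xi<1-2(\sqrt r-\sqrt{1-\beta})_+^2$, then $\delta(\mathcal G,\mathcal E)\to1$.*

When signals may be arbitrarily faint, the skewness of the Wishart spectrum also separates the experiments.

**Proposition 3.** *If $r=0$ and $\xi<3-2\beta$, then $\delta(\mathcal G,\mathcal E)\to1$.*

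The last proposition shows that no sequential kernel improves on the rotation in the remaining range.

**Proposition 4.** *If $0<r<4(1-\beta)$ and $\xi<3-2\beta-r$, then $\delta_{\rm seq}(\mathcal G,\mathcal E)\to1$.*

We now turn to two independent Gaussian samples of sizes $n_1,n_2=p^{\xi+o(1)}$. Their covariances are $\Sigma_k=I+\theta^{(k)}/\sqrt{n_k}$, with each $\theta^{(k)}$ in the class of Assumption 1.

**Corollary 1.** *Theorem 2 holds for the two-sample experiment and the pair of normal means experiments. If $\xi>\xi^*$, the scores*
$$
Z_{ij}=\frac{Y_{ij}'^{(1)}/\sqrt{n_1}-Y_{ij}'^{(2)}/\sqrt{n_2}}{(1/n_1+1/n_2)^{1/2}},\qquad i<j,
$$
*are, up to a uniformly vanishing error in total variation, independent normal variables with unit variances and means $(\Sigma_1-\Sigma_2)_{ij}(1/n_1+1/n_2)^{-1/2}$.*

Within this class, higher criticism or multi-level thresholding applied to $Z$ has asymptotically the size and power it has for independent normal means. This holds over the composite null $\Sigma_1=\Sigma_2$, with no lower limit on the threshold level and no estimate of the statistic's null mean.

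Unknown means and variances can be removed by passing to correlations.

**Corollary 2.** *Suppose Assumption 1 holds with $\xi>\xi^*$. Take $n+1$ independent observations from a Gaussian law with correlation matrix $\Sigma_\theta$, arbitrary means and arbitrary positive variances. The experiment that observes their sample correlation matrix is asymptotically equivalent to $\mathcal G$.*

## 5. Discussion

The boundary is complete for sequential kernels. For unrestricted kernels we have not determined it when $0<r<\min\{1-\eta,4(1-\beta)\}$. In that range, $\Delta\to0$ for $\xi>\xi^*$, and $\Delta\to1$ for
$$
\xi<\max\{2(1-\beta)+\eta,\ 1-2(\sqrt r-\sqrt{1-\beta})_+^2\}.
$$
By Proposition 4, a better kernel would have to let later variables influence the earlier output. The case $\xi=\xi^*$ is also not treated.

Our model is Gaussian with an identity background. A known background covariance is covered if the perturbation belongs to $\Theta$ after whitening. The unknown mixing backgrounds and non-Gaussian data of Chen, Guo and Qiu (2019) are not covered. For a correlated background, one would expect the limit experiment to have correlated noise. Finally, the logarithmic factors in (3.3) have not been optimized, and we make no claim about accuracy at moderate sample sizes.

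## 6. Appendix

Put $b=1-\beta$, $\ell=\sqrt{4\log p}$ and $\tau_*=(\sqrt r-\sqrt b)_+$. Let $\gamma_k=N(0,I_k)$, and let "whp" mean with probability tending to one. We use $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}\le H$ and $H^2\le\min(2\mathrm{TV},\mathrm{KL})$.

Besides the Bernstein and Gaussian Poincaré inequalities, we use two standard facts. The singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). A uniform unit vector $u\in\mathbb R^n$ satisfies $Ee^{u^Tz}\le e^{|z|^2/(2n)}$.

The first lemma is a form of the Hellinger chain rule; see Jayram (2009).

**Lemma 1.** *Let $P,Q$ be equivalent laws of a finite sequence, and let $H_j$ be the Hellinger distance between their $j$th conditional laws given the past. Then $\mathrm{TV}^2(P,Q)\le4\sum_jE_PH_j^2$.*

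**Proof.** Let $v_j$ be the square root of the $j$th conditional likelihood ratio $dQ/dP$, and let $Z_j=v_1\cdots v_j$. Given the past, $v_j-1$ has mean $-H_j^2/2$ and second moment $H_j^2$ under $P$. Put $\psi(z)=(1-z)_+^2$. For $z\le1$, Taylor's inequality gives $E\{\psi(zv_j)\mid\text{past}\}\le\psi(z)+zH_j^2$. For $z>1$ we have $\psi(zv_j)\le(v_j-1)^2$. The final value $Z$ therefore satisfies $E\psi(Z)\le\sum_jEH_j^2$. Finally, $\mathrm{TV}=E(1-Z^2)_+\le2\{E\psi(Z)\}^{1/2}$. $\square$

Next let $U$ have $d<p$ columns. Let $\vartheta\in\mathbb R^d$ have support $S$ of size $s\geq1$, with $a\le|\vartheta_l|\le L/4$ on $S$. Put $\Gamma=U_S^TU_S$, $\tilde U=U_S\Gamma^{-1/2}$, and
$$
\epsilon_1=\|\Gamma-I\|,\qquad\epsilon_2=\|U_{S^c}^T\tilde U\|,\qquad\epsilon_3=\max_{i\notin S}|\tilde U^Tu_i|.
$$

**Lemma 2.** *If $L\ge100$, $\epsilon_1\le1/2$ and $\epsilon_3\sqrt sL\le1$, then*
$$
H^2\big[\Psi_U\{N(\tilde U\vartheta_S,I_n)\otimes\gamma_d\},\ \gamma_n\otimes N(\vartheta,I_d)\big]\le L_ps(\epsilon_1^2+\epsilon_2^2\Lambda+n^{-1})+4s\varpi.
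$$

**Proof.** *Comparison laws.* Put $\tilde z=\tilde U^Tx$ and $\tilde\zeta=\tilde z+\mathrm iy_S$. Let $G_l$, $l\in S$, be independent with law $\gamma_2$ on the complex plane. Let $\mu_t$ be the law under which $\tilde\zeta_l=O_t(\vartheta_l+G_l)$ and the remaining orthogonal coordinates of $(x,y)$ are independent standard normal. Since $O_t$ preserves $\gamma_2$, the density of $\mu_t$ with respect to $\gamma_{n+d}$ is
$$
f_t=\exp\Big\{\sum_{l\in S}\vartheta_lF_t(\tilde\zeta_l)-|\vartheta|^2/2\Big\},\qquad F_t=\mathrm{Re}\,O_t^{-1}.
$$
The map $O_t$ is $L_p$-Lipschitz, and the derivatives of $F_t$ of orders one to three are bounded by $L_p$. Also $F_t(\zeta)=\mathrm{Im}\,\zeta$ when $t+1\le\langle\zeta\rangle\le L$. As $O_t$ preserves moduli and $P(|G_l|\ge u)=e^{-u^2/2}$,
$$
\mu_t(\langle\tilde\zeta_l\rangle\le t+1)\le e^{-(a-t-1)_+^2/2},\qquad\mu_t(\langle\tilde\zeta_l\rangle\ge L)\le e^{-10L}.\tag{A.1}
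$$
The input law is $\mu_L$. The law $\mu_{t_0}$ is within $s(\varpi+e^{-10L})$ of the target in total variation; for $t_0=0$ we use $\langle\zeta\rangle\ge1$.

Let $V=V_S+V_{S^c}$ be the vector field (3.1), split according to the index $i$. Differentiate $\sqrt{f_t}$ along its flow, which preserves $\gamma_{n+d}$. Minkowski's inequality gives
$$
H(\Psi_U\mu_L,\mu_{t_0})\le\frac12\int_{t_0}^L\big\|(\partial_t+V)\log f_t\big\|_{L^2(\mu_t)}dt.\tag{A.2}
$$
Let $\tilde V$ be $V_S$ with $U_S$ replaced by $\tilde U$. By (3.2), $(\partial_t+\tilde V)f_t=0$. The function inside the norm is thus $R_1+R_2$, where $R_1=(V_S-\tilde V)\log f_t$ and $R_2=V_{S^c}\log f_t$.

*Signal rotations.* Put $A(\zeta)=\omega_t(\zeta)\mathrm{Im}\,\zeta$ and $B(\zeta)=\omega_t(\zeta)\mathrm{Re}\,\zeta$, applied coordinatewise. Put $g_l=\vartheta_l\partial_zF_t(\tilde\zeta_l)$, $k_l=\vartheta_l\partial_yF_t(\tilde\zeta_l)$ and $J=\Gamma^{1/2}-I$. Then $\|J\|\le\epsilon_1$, $\zeta_S=\tilde\zeta+J\tilde z$, and
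$$
R_1=A(\zeta_S)^TJg+\{A(\zeta_S)-A(\tilde\zeta)\}^Tg-\{B(\zeta_S)-B(\tilde\zeta)\}^Tk.
$$
The functions $A,B,g_l,k_l$ and their first two derivatives are bounded by $L_p$. Each term of the gradient of $R_1$ in $\tilde\zeta$ either contains $J$ acting on a vector with bounded entries, or has coordinates bounded by $L_p|(J\tilde z)_l|$. Hence $|\nabla R_1|\le L_p\epsilon_1(\sqrt s+|\tilde z|)$.

Both $V_S$ and $\tilde V$ are bounded and preserve $\gamma_{n+d}$, so $E_{\mu_t}R_1=\int(V_S-\tilde V)f_t\,d\gamma_{n+d}=0$. The law of $\tilde\zeta$ is an $L_p$-Lipschitz image of a Gaussian law. The Poincaré inequality now gives
$$
E_{\mu_t}R_1^2\le L_ps\epsilon_1^2.
$$

*Null rotations.* With $c_i=\tilde U^Tu_i$, we have $R_2=\sum_{i\notin S}A(\zeta_i)c_i^Tg$. Given $(x,y_S)$, the terms are independent, and they are centred because $A$ is odd in $y_i$. Therefore
$$
E_{\mu_t}R_2^2\le L_p\sum_{i\notin S}E_{\mu_t}\{\mathbb I(\langle\zeta_i\rangle\ge t)(c_i^Tg)^2\}.
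$$
Given $\tilde\zeta$, the variable $z_i$ is normal with mean $c_i^T\tilde z$ and variance at most one. Outside an event of probability $se^{-10L}$, this mean is at most $\epsilon_3\sqrt sL\le1$ in magnitude. The conditional probability of $\langle\zeta_i\rangle\ge t$ is then at most $e^{-(t-2)_+^2/2}$.

Moreover, $\sum_{i\notin S}(c_i^Tg)^2\le\epsilon_2^2|g|^2$, and $g_l=0$ outside the two events in (A.1). Since $\epsilon_2^2\le p$ and $s\le p$, we obtain $E_{\mu_t}R_2^2\le L_ps(\epsilon_2^2\Lambda+n^{-1})$. Inserting both bounds in (A.2) proves the lemma. $\square$

**Proof of Theorem 1.** Invariance of $P_0\otimes Q_0$ follows column by column. The first inequality follows from the two kernels described after the theorem, since bijections preserve total variation.

For the second inequality we may assume that $L\ge100$ and that $L^Cmh/n$ is small for a large $C$, as it is otherwise trivial. Since $\|\theta\|\le M\sqrt h$, the spectrum of $\Sigma_\theta$ then lies in $[1/2,2]$.

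Fix $j$ and put $\vartheta=(\theta_{ij})_{i<j}$. Its support $S$ has size $s=s_j\le\min(m,h)$, and $\sum_js_j\le m$. Suppose $s\ge1$. With $P_\theta$-probability at least $1-C(np)^{-10}$, all column norms lie in $[\sqrt n/2,2\sqrt n]$ and
$$
\max_{i\ne l}|u_i^Tu_l|\le L_p/\sqrt n,\qquad\|X_S^TX_S/n-I\|\le L_p\sqrt{h/n},\qquad\|\tilde U^TX_{S^c}\|\le L_p\sqrt p.
$$
For the last bound, regress $X_{S^c}$ on $X_S$. The population coefficient matrix has norm at most $2\|\theta\|/\sqrt n$. The residual is Gaussian and independent of $\tilde U$, and its row covariance has norm at most two.

On this event, $\epsilon_1^2$ and $\|X_S/\sqrt n-\tilde U\|^2$ are at most $L_ph/n$. Also $\epsilon_2^2\le L_pp/n$, and $\epsilon_3\sqrt sL\le L_p\sqrt{mh/n}\le1$.

Given the earlier columns $X_-$, the column $x_j$ has law $N(X_-\Sigma_-^{-1}\vartheta/\sqrt n,\sigma^2I_n)$. Here $\Sigma_-$ is the leading block of $\Sigma_\theta$, and $1-\sigma^2=\vartheta^T\Sigma_-^{-1}\vartheta/n$. We have
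$$
n(1-\sigma^2)^2\le4M^4s^2/n,\qquad E|X_-(\Sigma_-^{-1}-I)\vartheta/\sqrt n|^2\le2M^4hs/n.
$$
The formula for the Kullback–Leibler divergence between Gaussian laws gives
$$
E\,H^2\{P_\theta(x_j\in\cdot\mid X_-),\,N(\tilde U\vartheta_S,I_n)\}\le L_ps_jh/n.\tag{A.3}
$$

Apply Lemma 1 to the blocks $(x_j,y_j)$ under $P_\theta\otimes Q_0$ and under $\Psi^{-1}(P_0\otimes Q_\theta)$. The conditional law under the latter is $\Psi_U^{-1}\{\gamma_n\otimes N(\vartheta,I)\}$. If $s_j=0$, then $H_j=0$. Otherwise (A.3) and Lemma 2 give $EH_j^2\le L_ps_j(h+p\Lambda)/n+Cs_j\varpi$. Summing over $j$ proves (3.3). $\square$

**Proof of Theorem 2.** Put $f(\tau)=1+2b-2\tau^2-2(\sqrt r-\tau)_+^2$ and $\tau_0=\{(1-\xi)_+/2\}^{1/2}$. Then $t_0=\{\tau_0+o(1)\}\ell$, and
$$
mp\Lambda=p^{\max_{\tau\ge\tau_0}f(\tau)+o(1)}.
$$
The function $f$ is concave with its maximum at $\sqrt r/2$, so $\max_{\tau\ge\tau_*}f(\tau)=\xi_0$. For $\tau_0\le\tau<\tau_*$ we have $f(\tau)<1-2\tau_0^2\le\xi$. Hence the first term of (3.3) vanishes when $\xi>\xi^*$.

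If $\xi>1$, then eventually $\varpi=0$. If $\xi\le1$, the inequality $f(\tau_*)\le\xi_0<\xi$ forces $\tau_*>\tau_0$. Then $m\varpi\le p^{2b-2(\sqrt r-\tau_0)^2+o(1)}\to0$. This proves (i).

Part (ii) follows from Propositions 1–4. Part (iii) follows from Propositions 1–3, because $\xi_0\le2b+\eta$ when $1-\eta\le r\le4b$. $\square$

Propositions 1–3 use the following criterion. Outside $\Theta$, the law $P_\theta$ may be defined arbitrarily.

**Lemma 3.** *Let $\Pi$ be a prior with $\Pi(\Theta)\to1$. Suppose that $(\theta,X)\in\mathcal B$ whp when $X\sim P_\theta$, and that $\sup_x\Pi\{(\theta,x)\in\mathcal B\mid Y\}\to0$ in probability when $Y\sim Q_\theta$. Then $\delta(\mathcal G,\mathcal E)\to1$.*

**Proof.** The output $\hat X$ of a kernel $K$ is independent of $\theta$ given $Y$. Thus $P\{(\theta,\hat X)\in\mathcal B\}\to0$ uniformly in $K$, and the prior average of $\mathrm{TV}(KQ_\theta,P_\theta)$ tends to one. $\square$

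**Proof of Proposition 1.** Put $s=\min(\lfloor h\rfloor,m,\lfloor\sqrt n\rfloor)$, and fix $k=\lfloor m/s\rfloor$ disjoint stars with $s$ leaves each. Since $h\le2m$, the hypothesis gives $ks^2\ge np^{c}$ for some $c>0$. Give the edges independent $N(a_0,v)$ values, where $a_0=(a+M)/2$ and $v=1/L$. Then $\theta\in\Theta$ whp. Put $w=v/(1+v)$.

Consider one star, with edge values $\vartheta$ and leaf data $Z$. The data of its centre are $x_0=Z\vartheta/\sqrt n+\sigma\varepsilon$, where $\sigma^2=(1-|\vartheta|^2/n)_+$ and $Z,\varepsilon$ are independent standard Gaussian. With $\Gamma=Z^TZ/n$, the least squares estimate is $\hat\vartheta=\vartheta+\sigma\Gamma^{-1/2}\varepsilon'$, where $\varepsilon'\sim\gamma_s$ is independent of $(\vartheta,Z)$. Define
$$
e=\vartheta-a_0\mathbf 1-w(\hat\vartheta-a_0\mathbf 1),\qquad B=\Gamma^{-1}-s^{-1}\mathrm{tr}(\Gamma^{-1})I,\qquad D=-B/(2\|B\|).
$$
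Set $\hat\vartheta$ or $D$ to zero where it is undefined. Let $T$ be the sum of $e^T(I+D)e$ over the stars.

Since $\mathrm{tr}D=0$ and $(1-w)^2v+w^2=w$,
$$
E\{e^T(I+D)e\}\le ws+w^2E\{\mathrm{tr}\,\Gamma^{-1}-s-\|B\|_F^2/(2\|B\|)\}.
$$
Here $E\,\mathrm{tr}\,\Gamma^{-1}-s=O(s^2/n)$. As $s\to\infty$, whp $\|\Gamma-I\|\le C\sqrt{s/n}$ and $\sum_{i\ne l}\Gamma_{il}^2\ge s^2/(2n)$. On this event, expanding $\Gamma^{-1}$ gives $\|B\|_F^2/\|B\|\ge cs^{3/2}/\sqrt n$. Hence $ET\le kws-2g$, where $g=c'w^2ks^{3/2}/\sqrt n$ and $g^2/(ks)\to\infty$.

Write $e=e_0+w(I-\sigma\Gamma^{-1/2})\varepsilon'$, where $e_0\sim N(0,wI)$ is independent of $Z$. Replacing $e$ by $e_0$ changes the quadratic form by $O(s\sqrt{s/n})=O(\sqrt s)$ in $L^2$. Thus $\mathrm{Var}(T)=O(ks)$, and $\mathcal B=\{T\le kws-g\}$ holds whp.

Given $Y$, the edge values are independent normal with variance $w$. For fixed $x$, Anderson's (1955) inequality shows that $T$ is stochastically no smaller than the corresponding centred quadratic form. That form has mean $kws$ and variance at most $5w^2ks$. Chebyshev's inequality and Lemma 3 complete the proof. $\square$

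**Proof of Proposition 2.** Choose $\tau_*<\tau_1<\tau_2<\tau_3<\sqrt r$ with $\xi<1-2\tau_3^2$, and put $b'=(\sqrt r-\tau_2)^2<b$. Independently let each $\theta_{ij}$ equal $a$ with probability $p^{2b'-2}$, and zero otherwise. The expected degree is a negative power of $p$. Thus whp the degrees are bounded and $\theta\in\Theta$.

Let $B(X)=\{(i,j):i<j,\ x_i^Tx_j/\sqrt n>\tau_1\ell\}$. Let $\mathcal B$ be the event that $|B(X)|\le q/4$ and $B(X)$ contains every signal. By Bernstein's inequality, the expected number of missed signals is at most $p^{2b'-2(\sqrt r-\tau_1)^2+o(1)}\to0$. Also $E|B(X)|=o(q)$. Hence $\mathcal B$ holds whp.

A family of $q$ quadratic polynomials in $N\le q$ variables has at most $(16eq/N)^N$ sign patterns (Warren, 1968; Pollack and Roy, 1993). There are therefore at most $\exp(p^{1+\xi+o(1)})$ possible sets $B(x)$.

For a fixed set of size at most $q/4$, at least $p^{2-2\tau_3^2-o(1)}$ pairs outside it have $Y_{ij}>\tau_3\ell$, except with probability $\exp(-p^{2-2\tau_3^2-o(1)})$. Since $2-2\tau_3^2>1+\xi$, whp this holds for all such sets $B(x)$ simultaneously.

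Each of these pairs has posterior odds at least $p^{2b'-2+4\sqrt r\tau_3-2r}$ of being a signal. Their posterior probabilities thus sum to at least
$$
p^{\min\{2-2\tau_3^2,\ 2b'-2(\sqrt r-\tau_3)^2\}-o(1)}\to\infty.
$$
By posterior independence, the probability that none is a signal tends to zero uniformly in $x$. Lemma 3 applies. $\square$

**Proof of Proposition 3.** Since $\xi<1+2b$, we can choose $0<\alpha_2<\alpha_1<1$ with $\alpha_1\xi<1$, $\alpha_2\xi<2b$ and $\alpha_1+\alpha_2>1$. We use only the first $k=\lfloor n^{\alpha_1}\rfloor$ variables, so that $k\ll n\ll k^2$. Put
$$
\epsilon=n^{\alpha_2}/k^2,\qquad\mu=n^{-(\alpha_1+\alpha_2-1)/4},\qquad c_0=1/(6\sqrt k),\qquad\kappa=c_0k^3/\sqrt n.
$$
Then $\kappa\gg k^{3/2}$ and $\epsilon\kappa\gg\sqrt\epsilon\,k/\mu$.

Fix $J$ with $\mu^{2J}\le1/k$. By solving a Vandermonde system, choose constants $c_l=-c_{-l}$, $1\le|l|\le J$, with $\sum_lc_ll^i=\mathbb I(i=1)$ for $0\le i\le2J$. Independently let each $\theta_{ij}$ take each value $l\mu$ with probability $\epsilon$, and be zero otherwise. Let $A$ be the symmetric matrix with entry $c_l/\mu$ where $\theta_{ij}=l\mu$, and zero elsewhere. Whp the signal graph has bounded degrees and no triangle, and $\theta\in\Theta$.

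Let $W=X^TX/\sqrt n-\sqrt nI$ and $F(u)=u^2/2+c_0u^3/3$. The function $F$ is convex on $[-3\sqrt k,3\sqrt k]$. Put $\Xi(W)=\mathrm{tr}W^2/2+2c_0\mathrm{tr}W^3/3$, and let $\mathcal B$ be the event
$$
\|W\|\le3\sqrt k,\qquad\Xi(W)\le k^2/2+0.7\kappa,\qquad\mathrm{tr}\{AF'(W)\}\ge\epsilon(k^2+0.9\kappa).\tag{A.4}
$$

*The covariance experiment.* Write $W=\theta+\Sigma_\theta^{1/2}W_0\Sigma_\theta^{1/2}$, where $W_0$ has the null law. Then $\|W-W_0\|_F=o_P(\sqrt k)$ and $\|W_0\|\le\{2+o_P(1)\}\sqrt k$. The null moments are $E\,\mathrm{tr}W_0^2=k(k+1)$ and $E\,\mathrm{tr}W_0^3=(k^3+3k^2+4k)/\sqrt n$. The Poincaré inequality gives $\mathrm{Var}\,\Xi(W_0)=O(k^2)$. Since $\Xi(W)-\Xi(W_0)=o_P(k^{3/2})$, the first two conditions hold whp.

Next, $E(W\mid\theta)=\theta$ and $E(W^2\mid\theta)=\theta^2+k\Sigma_\theta+\Sigma_\theta^2$. In the absence of triangles, $\mathrm{tr}(A\theta^2)=0$, so
$$
E[\mathrm{tr}\{AF'(W)\}\mid\theta]=\{1+c_0(k+2)/\sqrt n\}\,\mathrm{tr}(A\theta).
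$$
Here $\mathrm{tr}(A\theta)=\epsilon k(k-1)+O_P(\sqrt\epsilon k)$. By the Poincaré inequality, the conditional variance is $O(\|A\|_F^2)=O_P(\epsilon k^2/\mu^2)$. Thus $\mathrm{tr}\{AF'(W)\}=\epsilon\{k^2+\kappa+o_P(\kappa)\}$, and $\mathcal B$ holds whp.

*The normal means experiment.* View $Y$ as a symmetric matrix with zero diagonal. Whp $\|Y\|\le3\sqrt k$, $\max|Y_{ij}|\le L$ and $\mathrm{tr}F(Y)\le k^2/2+Lk$. For $|y|\le L$, Taylor expansion in $\mu$ gives
$$
\sum_l(c_l/\mu)e^{l\mu y-l^2\mu^2/2}=y+O(L_p/k).
$$
The denominator in Bayes' formula is $1+O(\epsilon)$. Hence $\|E(A\mid Y)-\epsilon Y\|_F\le\epsilon L_p$ and $\mathrm{Var}(A_{ij}\mid Y)\le C\epsilon/\mu^2$.

Let $W$ satisfy the first two conditions of (A.4). Convexity of $\mathrm{tr}F$ gives
$$
\mathrm{tr}\{YF'(W)\}\le\mathrm{tr}F(Y)+\Xi(W)\le k^2+0.7\kappa+Lk.
$$
Also $\|F'(W)\|_F\le5k$. Uniformly in such $W$, the posterior mean of $\mathrm{tr}\{AF'(W)\}$ is therefore at most $\epsilon(k^2+0.8\kappa)$, and its variance is $O(\epsilon k^2/\mu^2)=o(\epsilon^2\kappa^2)$. Chebyshev's inequality and Lemma 3 complete the proof. $\square$

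**Proof of Proposition 4.** By Propositions 1 and 2, we may assume $\xi\ge2b$ and $\xi\ge1-2\tau_*^2>1-r/2$. Choose $0<b'<b$ with $\xi<1+2b'-r$. Put
$$
d=\lfloor p/2\rfloor,\qquad\epsilon=p^{2b'-1},\qquad D=de^{-a^2/8}.
$$
Then $p^c\le D\le p^{-c}\min(n,p)$ for some $c>0$.

Independently for each $j>d$, with probability $\epsilon$, set $\theta_{ij}=a$ at one uniformly chosen $i\le d$. Let all other entries be zero. Whp the degrees are bounded and $\theta\in\Theta$. By (A.3) and Lemma 1, at a cost of $o(1)$ in total variation, we may replace the conditional law of a signal column by $N(au_i,I_n)$. Here $u_1,\dots,u_d$ are independent uniform unit vectors.

For one column, write $P^0=\gamma_n$, $P^i=N(au_i,I_n)$, $Q^0=\gamma_d$ and $Q^i=N(ae_i,I_d)$, where $e_i$ is the $i$th coordinate vector. We show that whp $U=(u_1,\dots,u_d)$ is such that every kernel $K$ satisfies
$$
H_0^2+d^{-1}\sum_{i=1}^dH_i^2\ge D^2/(L_pdn),\qquad H_i=H(KQ^i,P^i).\tag{A.5}
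$$

*Properties of the design.* The likelihood ratios against $P^0$ and $Q^0$ are $v_i=\exp(au_i^Tx-a^2/2)$ and $v_i'=\exp(ay_i-a^2/2)$. Both have square roots with null mean $D/d$. Put $\Gamma=U^TU-I$, and fix a smooth nonzero function $\chi\ge0$ supported in $[1,2]$. Call $v\in[0,\infty)^d$ *light* if $\sum_i\min(v_i^2,9)\le DL$. Call it *regular* if also $\|\Gamma\chi(v)\|_\infty\le L^2\sqrt{D/n}$.

Whp $U$ has the following properties.

1. We have $\max|\Gamma_{il}|\le C\sqrt{L/n}$ and $\|\Gamma\|_F^2\ge d^2/(2n)$.
2. Every principal submatrix of $\Gamma$ of order at most $2DL$ has norm at most $CL\sqrt{D/n}$.
3. Under $P^0$, the vector $v$ is regular except with probability $e^{-cL^2}$.

The first two follow from the standard facts above, a union bound and Chebyshev's inequality.

For the third, condition on $x$ with $|x|^2=n+O(L\sqrt n)$. The $z_i=u_i^Tx$ are then independent with $E\sqrt{v_i}\le2D/d$, so Bernstein's inequality gives lightness. Write $u_i=z_ix/|x|^2+w_i$. Given $x$ and the $z_i$, the $w_i$ are independent and spherically distributed in $x^\perp$. Hence $\{\Gamma\chi(v)\}_i$ is $O(L_pD/n)$ plus a centred sub-Gaussian variable with variance proxy $O(DL/n)$, provided $\max_i|z_i|\le L$. All exceptional events have probability $e^{-cL^2}$, and Markov's inequality gives property 3. Similarly, $v'$ is light under $Q^0$ except with such a probability.

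*A functional that lies above its tangents.* Put
$$
\Phi(v)=\sum_i\psi(v_i)+\lambda\,\chi(v)^T\Gamma\chi(v),\qquad\psi(u)=(3-u)_+^2,\qquad\lambda=L^{-3}\sqrt{n/D}.
$$
If $v$ is regular and $v'$ is light, then
$$
\Phi(v')\ge\Phi(v)+\nabla\Phi(v)^T(v'-v).\tag{A.6}
$$
To see this, let $\rho_i=\chi(v_i')-\chi(v_i)$ and $\rho_i^*=\rho_i-\chi'(v_i)(v_i'-v_i)$. Since $\psi''=2$ on $[0,3)$, the first-order Taylor remainder of $\psi$ in coordinate $i$ is at least $c(\rho_i^2+|\rho_i^*|)$. The remainder of the second term of $\Phi$ is $\lambda\{\rho^T\Gamma\rho+2\chi(v)^T\Gamma\rho^*\}$. By property 2 and regularity, its magnitude is at most $CL^{-1}\sum_i(\rho_i^2+|\rho_i^*|)$. This proves (A.6).

Under the two null laws, $v$ and $v'$ have the same one-dimensional marginals. The function $z\mapsto\chi(e^{az-a^2/2})$ is supported within $1/a$ of $a/2$. On the product of two such intervals, the bivariate normal density with correlation $\Gamma_{il}$ is the product density times $1+\Gamma_{il}zz'+O(L^2\Gamma_{il}^2)$. Also $E\{z_i\chi(v_i)\}\ge cD/d$. By property 1,
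$$
G:=E\Phi(v)-E\Phi(v')=\lambda\sum_{i\ne l}\Gamma_{il}\mathrm{Cov}\{\chi(v_i),\chi(v_l)\}\ge cL^{-3}D\sqrt{D/n}.
$$

*Proof of (A.5).* Define $g_i(x)=\partial_i\Phi(v)$ and $g_0(x)=\Phi(v)-\sum_iv_ig_i(x)$, replacing $v$ by zero when it is not regular. Since $\psi(u)-u\psi'(u)=9-\min(u^2,9)$, we have $|g_0-9d|\le CDL$. For $i\ge1$, $|g_i|\le C$, and $g_i$ vanishes when $v$ is regular and $v_i>3$. As $P^i(v_i\le3)\le\sqrt3D/d$, it follows that $P^ig_i^2\le CD/d$.

By the Cauchy–Schwarz inequality, the exceptional events contribute less than any power of $1/p$ here and below. A change of measure and (A.6) give
$$
\sum_{i=0}^d(P^i-KQ^i)g_i\ge G/2.
$$
For any two laws, $|(P-Q)g|\le2H(Pg^2)^{1/2}+\|g\|_\infty H^2$. Applying this to $g_0-9d$ and to each $g_i$ yields
$$
G\le C\Big\{DLH_0+\Big(D\sum_{i\ge1}H_i^2\Big)^{1/2}+\sum_{i\ge1}H_i^2\Big\}.
$$
Thus $H_0^2\ge D/(L_pn)$ or $\sum_{i\ge1}H_i^2\ge D^2/(L_pn)$. Either inequality gives (A.5).

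*Combining the columns.* Fix a sequential kernel. The $j$th columns of $\theta$ and $Y$ are independent of all earlier inputs and of the randomization. Given the earlier columns of $\theta$ and of the output, its $j$th step is therefore a kernel $K$ as in (A.5).

The conditional squared Hellinger distance for the $j$th column of $(\theta,X)$ is
$$
(1-\epsilon)H_0^2+\epsilon d^{-1}\sum_{i\ge1}H_i^2\ge\epsilon D^2/(L_pdn).
$$
Integrating out the last $p-d$ columns in turn bounds the Hellinger affinity of the two joint laws by
$$
P\{\text{(A.5) fails for }U\}^{1/2}+\exp\{-\epsilon D^2/(L_pn)\}.
$$
This tends to zero, because $\epsilon D^2/n=p^{1+2b'-r-\xi+o(1)}$. The prior average of the total variation distance therefore tends to one, uniformly over sequential kernels. $\square$

**Proof of Corollary 1.** For the upper bound, apply Theorem 1 to each sample independently. For the lower bounds, restrict to $\theta^{(2)}=0$. The second component of either experiment can then be simulated, so Propositions 1–4 apply. The statement about $Z$ follows by a linear transformation. $\square$

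**Proof of Corollary 2.** The sample correlation matrix has the law of $(u_i^Tu_j)$ under $P_\theta$. By rotation invariance, the directions $u_1,\dots,u_p$ can be simulated from it. It remains to show that $P_\theta$ is uniformly close to a law under which the column norms are independent $\chi_n$ variables, independent of the directions.

Let $x\sim N(\mu,I_n)$. The $\chi^2$-divergence of the law of $|x|$ from $\chi_n$ is $E\exp(|\mu|^2u^Tu')-1\le e^{|\mu|^4/(2n)}-1$, where $u,u'$ are independent uniform unit vectors. Given $|x|$, the direction has density proportional to $\exp(|x|\mu^Tu)$. Under any such tilt, the coordinate along $\mu$ has an $(n-3)$-strongly log-concave density, and hence variance at most $1/(n-3)$. Replacing $|x|$ by $\sqrt n$ in the tilt thus costs at most $C(|x|-\sqrt n)^2|\mu|^2/n$ in Kullback–Leibler divergence.

Take $\mu=\tilde U\vartheta_S$, which depends only on earlier directions and satisfies $|\mu|^2\le M^2s_j$. Together with (A.3), Lemma 1 bounds the squared total variation error by $L_pmh/n\to0$. Theorem 2(i) completes the proof. $\square$
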